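\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\bl}{\bar\lambda}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Unequal information in CBO methods]{Unequal information removes an exponential barrier\\ in Consensus-Based Optimization}
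\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Consensus-Based Optimization, information rate, premature collapse, critical swarm size}
\subjclass[2020]{60H10, 60K35, 90C56, 93A16}

\begin{document}

\begin{abstract}
In Consensus-Based Optimization (CBO) with a rate of information, informed agents move towards the consensus point and uninformed agents follow the crowd. We ask whether a swarm can profit from keeping agents uninformed, and show that the gain can be exponential. For weak noise $\vs$, equally informed agents collapse prematurely unless their number is exponential in $\vs^{-2}$. If instead only two agents are informed, and they periodically forget, then $O(\vs^{-2})$ agents minimize smooth strongly convex energies and their small perturbations. No way of distributing information improves this order. In dimension $d$, with $\vs^2$ a small multiple of $1/d$ and Gaussian initial data, the required number of agents drops from at least $e^{cd}$ to $\Theta(d)$.
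\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) is a derivative-free method for minimizing an energy $\cE\colon\R^d\to\R$. In the scheme of \cite{CCTT,PTTM}, $N$ agents drift towards the consensus point
\begin{equation}\label{e:gibbs}
f_t=\frac{\sum_{j=1}^N X^j_t\,e^{-n\cE(X^j_t)}}{\sum_{j=1}^N e^{-n\cE(X^j_t)}}\,,
\end{equation}
and they diffuse with an intensity proportional to their distance from it.

Fornasier, Klock, and Riedl \cite{FKR} proved global convergence for a large class of nonconvex energies. Their result reaches finite swarms through a mean-field approximation, whose constants may grow exponentially with $n$ or $d$. For anisotropic noise and additively separable energies, Bonandin, Riedl, and Veneruso \cite{BRV} confined the exponential dependence to the dimension of the largest block. A finite swarm with weak noise does reach consensus \cite{GHN,KHJK}, but it may do so far from the minimizer. This premature collapse is addressed in \cite{FHKM} by using a noise that does not vanish.

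Almi, Baldi, Morandotti, and Solombrino \cite{ABMS} gave each agent a time-dependent \emph{rate of information} $\Lambda^i_t\in[0,1]$. With independent Brownian motions $B^i$, their particle system reads
\begin{equation}\label{e:system}
\de X^i_t=v^i_t\,\de t+\vs|v^i_t|\,\de B^i_t,\qquad
v^i_t=\Lambda^i_tf_t+(1-\Lambda^i_t)m_t-X^i_t,\qquad m_t=\frac1N\sum_{j=1}^NX^j_t .
\end{equation}
The rates are driven by an operator $\cT$ through
\begin{equation}\label{e:rates}
\de\Lambda^i_t=\cT_{\Sigma^N_t}(X^i_t,\Lambda^i_t)\,\de t,
\end{equation}
where $\Sigma^N_t$ is the empirical measure of the pairs $(X^j_t,\Lambda^j_t)$. Classical CBO is the case $\Lambda^i\equiv1$. It is shown in \cite{ABMS} that, for $\vs^2d<2$, a positive amount of information suffices for concentration near the minimizer when $n$ and then $N$ are large. The size of $N$ is not quantified. Ignorance enters that analysis as a delay: in the limit system the mean approaches the minimizer like $\exp(-\int_0^t\E\Lambda_{t'}\,\de t')$.

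In this paper we ask whether ignorance can be an advantage:
\begin{itemize}
\item Can a partly uninformed swarm succeed where a fully informed one, with the same size and the same noise, fails?
\item If information is distributed in the best possible way, how many agents are needed?
\end{itemize}
The relevant parameter turns out to be the \emph{inequality} of information, that is, a number $\omega\in[0,1]$ with
\begin{equation}\label{e:omega}
|\Lambda^i_t-\Lambda^j_t|\le\omega\qquad\text{for all $i$, $j$, and $t$.}
\end{equation}
We obtain the following answers.
\begin{itemize}
\item[$(i)$] Let $\vs^2d\le s<1$. If
\[
N\le c\,\vs^{-2}\exp\big(c(1-\omega)\vs^{-2}\big),
\]
the swarm collapses after travelling at most a multiple of its initial radius (Theorem~\ref{t:collapse}). This holds for every energy, every $n$, and all adapted rates obeying \eqref{e:omega}. So equal information ($\omega=0$) requires exponentially many agents, and every policy requires at least $c\vs^{-2}$.

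\item[$(ii)$] For $\omega$ close to $1$ this bound is sharp up to the constant $c$ (Theorem~\ref{t:main} and Corollary~\ref{c:sharp}). In particular, $C\vs^{-2}$ agents reduce a strongly convex energy by a factor $\eps$ in time $C\vs^{-2}\log(1/\eps)$. The rates are generated by an operator $\cT$ which satisfies the assumptions of \cite{ABMS} and never looks at the positions or at the energy.

\item[$(iii)$] Let $\vs^2$ be a small multiple of $1/d$ and let the initial positions be Gaussian. Then $O(d)$ unequally informed agents find the minimizer. By contrast, $o(d)$ agents make no progress under any policy, and neither do $e^{o(d)}$ equally informed agents (Theorem~\ref{t:dimension}).
\end{itemize}

The mechanism behind $(ii)$ is the following. Most agents are kept uninformed. They gather at $m_t$ and act as an anchor, which $k$ informed \emph{scouts} drag along only at rate $k/N$. Left alone, the scouts would merge at $f_t$, where their noise vanishes. Once per unit of time they therefore forget for a short while $h$. During such a lapse their target is the distant anchor, and their noise is switched on again. Measured in units of their lead over the crowd, they fall back by $h$, while the luckiest of them gains about $\vs\sqrt{h\log k}$. When $h$ is a small multiple of $\vs^2\log k$ the gain prevails, and it outruns the anchor if $\vs^2\log k\gg k/N$.

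Both main proofs work directly on the finite system. For $(i)$ we use an $\ell^p$ norm which combines the radius and the diameter of the swarm. Diameter estimates for CBO appear in \cite{KHJK}, and the behaviour of high moments under this noise is discussed in \cite{FRRS}. For $(ii)$ we use a time-periodic power mean of the scouts' leads, with two correctors in the spirit of the perturbed test function method \cite{Kushner}. The vector $f_t-m_t$ plays a role similar to the evolution path that adapts the step size in evolution strategies \cite{HO}, and we control it through a scale-free ratio, as is done in \cite{AAG}. Swarm optimizers with leaders and followers were proposed in \cite{AFT}. A different benefit of uninformed individuals, in collective decisions, was found in \cite{Couzin}. We know of no earlier result on how inequality of information affects the required size of a swarm.

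\medskip
\noindent{\bf Outlook.} Our results leave the following points open.
\begin{itemize}
\item The positive results concern energies that are uniformly close to a strongly convex one. Deep local minima, which \cite{ABMS,FKR} allow in the mean-field limit, are not covered.
\item We assume $\vs^2d<1$ in $(i)$, and $\vs^2dL<1$ in $(ii)$, where $L$ is the condition number. We make no claim on the rest of the range $\vs^2d<2$.
\item We work in continuous time and count agents, not evaluations of $\cE$. A discretization would have to resolve the lapses.
\end{itemize}

\section{Preliminaries}

\subsection{Notation and assumptions}
Throughout, $N\ge2$, $\vs>0$, and $|\cdot|$ is the Euclidean norm. In Sections~\ref{s:collapse} and~\ref{s:concentration} we consider any solution of \eqref{e:system} in which $\Lambda^i_t\in[0,1]$ and $f_t\in\R^d$ are progressively measurable. The initial positions are deterministic; random ones are handled by conditioning. Instead of \eqref{e:gibbs} we only assume:
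\begin{itemize}
\item[$(c1)$] $f_t$ belongs to the convex hull of $X^1_t,\dots,X^N_t$.
\end{itemize}
Omitting the time index, we write
\[
\bl=\frac1N\sum_{i=1}^N\Lambda^i,\qquad u=f-m,\qquad Y^i=X^i-m,\qquad \xi^i=m+\Lambda^iu .
\]
Thus $v^i=\xi^i-X^i=\Lambda^iu-Y^i$, and the drift of $m$ is $\bl u$.

In Section~\ref{s:application} we return to \eqref{e:gibbs} and \eqref{e:rates}. The conditions imposed on $\cT$ in \cite{ABMS} are:
\begin{itemize}
\item[$(T1)$] $\cT_\Psi(x,\lambda)$ is Lipschitz in $(\Psi,x,\lambda)$, with the $1$-Wasserstein distance $W_1$ on measures;
\item[$(T2)$] for some $\theta>0$, the quantity $\lambda+\theta\cT_\Psi(x,\lambda)$ always lies in $[0,1]$;
\item[$(T3)$] $\cT_\Psi(x,0)>0$ for all $\Psi$ and $x$.
\end{itemize}
If $\cE$ is locally Lipschitz, the coefficients of \eqref{e:gibbs}--\eqref{e:rates} are locally Lipschitz with linear growth, so there is a unique global strong solution.

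\subsection{It\^o calculus and maximal inequalities}
For a function $\Phi(t,x^1,\dots,x^N)$, evaluated along the solution, set
\[
\cA\Phi=\partial_t\Phi+\sum_{i=1}^N\Big(v^i\cdot\nabla_i\Phi+\frac{\vs^2}2|v^i|^2\Delta_i\Phi\Big),\qquad
\Gamma(\Phi,\Phi')=\vs^2\sum_{i=1}^N|v^i|^2\,\nabla_i\Phi\cdot\nabla_i\Phi',
\]
and $\Gamma(\Phi)=\Gamma(\Phi,\Phi)$. By It\^o's formula, $\Phi-\int\cA\Phi\,\de t$ is a local martingale with quadratic variation $\int\Gamma(\Phi)\,\de t$.

We use two standard facts \cite{RY}. A nonnegative continuous local supermartingale $W$ satisfies $\PP(\sup_tW_t\ge x)\le \E W_0/x$. A continuous local martingale $Z$ with $Z_0=0$ satisfies
\begin{equation}\label{e:exp}
\PP\Big(\sup_{t\ge0}\,(Z_t-a[Z]_t)\ge x\Big)\le e^{-2ax}\qquad\text{for all $a,x>0$.}
\end{equation}
In particular, $\PP(\sup_t|Z_t|\ge x)\le2e^{-x^2/(2b)}$ if $[Z]_\infty\le b$.

\section{Premature collapse of small swarms}\label{s:collapse}

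Given $\omega\in[0,1]$, let $H>0$ be the solution of
\begin{equation}\label{e:H}
He^{(1-\omega)H}=N .
\end{equation}
Then $H=N$ if $\omega=1$, and $H\le\max\{1,\log N\}$ if $\omega=0$. In all cases $H\ge\frac12$ and $N\le e^{2H}$.

\begin{theorem}\label{t:collapse}
For every $s\in(0,1)$ there are $c_0,C>0$ with the following property. Assume $(c1)$, \eqref{e:omega}, $\vs^2d\le s$, and $\vs^2H\le c_0$. Then almost surely all agents converge to a common point. Moreover, with $R_0=\max_i|Y^i_0|$ and for every unit vector $e$,
\begin{align}
\E\Big[\sup_{t\ge0}\max_i|X^i_t-m_0|^2\Big]&\le CR_0^2,\label{e:travel}\\
\E\Big[\sup_{t\ge0}\max_i|(X^i_t-m_0)\cdot e|^2\Big]&\le C\Big(\max_i|Y^i_0\cdot e|^2+\vs^2H\,R_0^2\Big).\label{e:direction}
\end{align}
\end{theorem}

In this section we set
\[
\kappa=\frac{1-s}2,\qquad a=16H,\qquad p=\frac{24a}{\kappa^2},\qquad c_0=\frac{\kappa^3}{768},
\]
so that $p\ge4$ and $\vs^2p\le\kappa/2$. Fix $\theta\ge0$ with $\vs^2p\,\theta^2\le\kappa/2$. Let $\|\cdot\|$ be the norm of the scalar product $\langle x,y\rangle=x\cdot y+\theta^2(x\cdot e)(y\cdot e)$. Then
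\begin{equation}\label{e:laplace}
\vs^2\Delta\|y\|^p\le\vs^2\big(d+\theta^2+(p-2)(1+\theta^2)\big)\,p\|y\|^{p-2}\le(1-\kappa)\,p\|y\|^{p-2}.
\end{equation}
We measure the size of the swarm by
\[
S=\sum_i\|Y^i\|^p+(1+\kappa)^{-p/2}\sum_{i<j}\|X^i-X^j\|^p .
\]
The next proposition says that the swarm cannot move without shrinking at a comparable rate.

\begin{proposition}\label{p:contraction}
Under the assumptions of Theorem~\ref{t:collapse}, $\cA S\le-a\gamma_*S$, where $\gamma_*=\max\{\bl,1/N\}$.
\end{proposition}

\begin{proof}
If $S=0$ both sides vanish. By homogeneity we may assume $S=1$. Then $\|Y^i\|\le1$, and the convex hull of the agents has squared diameter at most $1+\kappa$. By $(c1)$ it follows that $\|u\|\le1$ and $|v^i|^2\le\|v^i\|^2\le1+\kappa$.

We claim that each summand $\varrho^p$ of $S$ satisfies
\begin{equation}\label{e:summand}
\cA\varrho^p\le\frac p2\varrho^{p-2}\big(3(1-\varrho^2)-\kappa^2\gamma\big),
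\end{equation}
where $\gamma=\gamma_i\coloneqq1-(\Lambda^i-\bl)_+$ for $\varrho=\|Y^i\|$, and $\gamma=\frac12$ for a pair. Since $\bl\ge\Lambda^i/N$, we have
\begin{equation}\label{e:gamma}
\gamma_i\ge\max\{1/N,\ \bl,\ 1-\omega,\ 1-\Lambda^i\}.
\end{equation}

\noindent{\bf Single agents.} The process $Y^i$ has drift $(\Lambda^i-\bl)u-Y^i$. Its noise is isotropic, with variance at most $\vs^2(\|v^i\|^2+(1+\kappa)/N)$ per coordinate. By \eqref{e:laplace}, $\cA\varrho^p\le\frac p2\varrho^{p-2}\big(q+(1-\kappa^2)/N\big)$, where
\[
q=2\langle Y^i,(\Lambda^i-\bl)u-Y^i\rangle+(1-\kappa)\|\Lambda^iu-Y^i\|^2 .
\]
Put $\zeta=\|X^i-f\|^2\in[0,1+\kappa]$ and $b=\bl-\kappa\Lambda^i\in[-\kappa,1]$. Using $2\langle Y^i,u\rangle=\varrho^2+\|u\|^2-\zeta$ and $(\Lambda^i)^2\le\Lambda^i$, we get
\[
q\le-(1+\kappa+b)\varrho^2+b\zeta+(\Lambda^i-\bl)\|u\|^2 .
\]
Here $1+\kappa+b\le3$ and $b(\zeta-1)\le\kappa$. Hence $q\le3(1-\varrho^2)-\gamma_i$. As $1/N\le\gamma_i$, this gives \eqref{e:summand}.

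\noindent{\bf Pairs.} Let $D=X^i-X^j$. By \eqref{e:laplace}, $\cA\|D\|^p\le\frac p2\|D\|^{p-2}q'$, where
\begin{align*}
q'&=2\langle D,v^i-v^j\rangle+(1-\kappa)\big(\|v^i\|^2+\|v^j\|^2\big)\\
&=(1-\kappa)\big(\|\xi^i-X^j\|^2+\|\xi^j-X^i\|^2-2\|D\|^2\big)+2\kappa\langle D,(\Lambda^i-\Lambda^j)u-D\rangle\\
&\le2(1-\kappa)(1+\kappa-\|D\|^2)+\kappa(1-\|D\|^2).
\end{align*}
With $\varrho^2=\|D\|^2/(1+\kappa)$ this yields $q'/(1+\kappa)\le2(1-\varrho^2)-\kappa^2/2$, and \eqref{e:summand} follows.

\noindent{\bf Summation.} Let $x=1-\varrho^2\in[0,1]$. Since $\varrho^p\le\varrho^{p-2}\le e^{-px/4}$, \eqref{e:summand} implies
\[
\cA\varrho^p\le-\frac{\kappa^2p\gamma}4\varrho^p+\frac{3p}2e^{-px/4}\Big(x-\frac{\kappa^2\gamma}6\Big)_+\le-6a\gamma\varrho^p+3e^{-a\gamma}.
\]
There are at most $N^2$ summands, and each has $\gamma\ge\gamma_*/2$. By \eqref{e:gamma}, $\gamma_i<\frac12$ requires $\Lambda^i>\frac12$, which happens for at most $2N\bl$ agents. Therefore
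\[
\cA S\le-3a\gamma_*+6\bl\,Ne^{-a(1-\omega)}+3N^2e^{-a/2}.
\]
By \eqref{e:H}, the second term is at most $6H\bl\le a\gamma_*$. The third is at most $3N^{-2}\le a\gamma_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:collapse}]
Let $c=a/p=\kappa^2/24$ and $W=\sup_tS_t^{1/p}\exp(c\int_0^t\gamma_*)$. By Proposition~\ref{p:contraction}, $S_t\exp(a\int_0^t\gamma_*)$ is a nonnegative local supermartingale. Thus $\PP(W\ge x)\le S_0x^{-p}$. Since $p\ge4$ and $N^{2/p}\le2$,
\[
\E W^2\le2S_0^{2/p}\le C\max_i\|Y^i_0\|^2 .
\]
By the definition of $W$, we have $\max_i\|Y^i_t\|\le We^{-ct/N}$. The drift of $m$ satisfies $\int_0^\infty\bl\|u\|\,\de t\le W/c$. The martingale part of $m$ has mean square, in the norm $\|\cdot\|$, at most
\[
\frac{\vs^2(d+\theta^2)}{N^2}\sum_i\E\int_0^\infty|v^i|^2\,\de t\le2\,\E\int_0^\infty\gamma_*S^{2/p}\,\de t\le\frac{\E W^2}c .
\]
Hence $m_t$ converges almost surely, and so do all agents, to the same limit. Doob's inequality gives
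\[
\E\Big[\sup_t\max_i\|X^i_t-m_0\|^2\Big]\le C\max_i\|Y^i_0\|^2 .
\]
For $\theta=0$ this is \eqref{e:travel}. For $\theta^2=\kappa/(2\vs^2p)$, dividing by $\theta^2$ gives \eqref{e:direction}.
\end{proof}

\section{Concentration under unequal information}\label{s:concentration}

Fix $s\in(0,1)$ and $L\ge1$, and keep $\kappa=(1-s)/2$. We place the minimizer at the origin and make the following assumptions on a reference energy $V$ and on the consensus point.
\begin{itemize}
\item[$(V)$] $V\in C^2(\R^d)$, $\min V=V(0)=0$, $I\le D^2V\le LI$, and $\vs^2dL\le s$.
\item[$(c2)$] For a constant $\eta\ge0$ and all $t$, $V(f_t)\le\min_iV(X^i_t)+\eta$.
\end{itemize}
By $(V)$, we have $|x|^2\le2V(x)\le L|x|^2$ and $2V\le|\nabla V|^2\le2LV$.

The agents $1,\dots,k$, with $k\ge2$, are the scouts. Given a large constant $K$, set
\[
\ell=\vs^2\log k,\qquad h=\ell/K^2,\qquad\delta=\ell/K^3 .
\]
We split time into \emph{lapses} $I_0=\mathbb N_0+[0,h]$, \emph{informed periods} $I_1=\mathbb N_0+[h+\delta,1-\delta]$, and the remaining \emph{transitions}. On the rates we assume:
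\begin{itemize}
\item[$(\Lambda1)$] $\bl_t\le\delta$ for all $t$;
\item[$(\Lambda2)$] $\Lambda^i_t\le\delta$ for $i\le k$ and $t\in I_0$;
\item[$(\Lambda3)$] $\Lambda^i_t\ge1-\delta$ for $i\le k$ and $t\in I_1$.
\end{itemize}
For small $\delta$ these conditions force $k/N\le2\delta$. They can be met when $k/N\le\delta$, which for $k=2$ means $N\ge C\vs^{-2}$. The mean energy of the swarm is denoted by $U_t=\frac1N\sum_iV(X^i_t)$.

\begin{theorem}\label{t:main}
There are $K,c,C>0$, depending only on $s$ and $L$, with the following property. Assume $(V)$, $(c1)$--$(c2)$, and $(\Lambda1)$--$(\Lambda3)$. Suppose that, for some $\beta$ with $K\ell\le\beta\le1$,
\begin{equation}\label{e:lead}
V(m_0)-\frac1k\sum_{i\le k}V(X^i_0)\ge\beta U_0>0 .
\end{equation}
Let $\eps\in(0,U_0)$, $T\ge T_\eps\coloneqq C\frac Nk\log\frac{2U_0}{\beta\eps}$, and $\eta\le\frac{\beta\eps}{CT}$. Then
\[
\PP\big(U_t\le\eps\text{ for all }t\in[T_\eps,T]\big)\ge1-Ce^{-c\beta/\vs^2}-CTe^{-c/\vs^2}.
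\]
\end{theorem}

Condition \eqref{e:lead} asks the scouts to start slightly ahead of the crowd. The required number of agents does not depend on $\beta$ or on $\eps$.

In the rest of the section we assume the hypotheses of the theorem. The constants $c,C$ depend only on $s$ and $L$, and not on $K$. We take $K$ large in terms of $s$ and $L$. Note that $\ell\le1/K$, $\vs^2\le2/K$, and $1/N\le\delta$.

\subsection{The lead of the scouts}
Write
\[
V_i=V(X^i),\qquad M=V(m),\qquad G_i=M-V_i,\qquad G_*=M-V(f),\qquad Q=\frac1N\sum_{i=1}^N|v^i|^2 .
\]
By $(V)$ we have $\cA V_i\le V(\xi^i)-V_i-\kappa|v^i|^2$. By convexity, $V(\xi^i)\le M-\Lambda^iG_*$. Moreover, $\cA M\ge\bl\,\nabla V(m)\cdot u\ge-\bl(G_*+\frac L2|u|^2)$. Consequently
\begin{align}
\cA G_i&\ge(\Lambda^i-\bl)G_*-G_i+\kappa|v^i|^2-\tfrac{L\delta}2|u|^2,\label{e:AG}\\
\cA U&\le M-U-\bl G_*-\kappa Q,\qquad\qquad\Gamma(U)\le2L\vs^2UQ .\label{e:AU}
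\end{align}
The last bound uses $V_i\le NU$.

Let $\alpha(t)$ be the continuous $1$-periodic function which increases linearly from $\frac14$ to $\frac12$ during each lapse, decreases linearly back during each informed period, and is constant during transitions. Then $\dot\alpha=\frac1{4h}$ on $I_0$ and $\dot\alpha\in[-\frac13,-\frac14]$ on $I_1$. From now on $p=K/\vs^2$, so that
\[
\frac{\log k}p=Kh\le K^{-2}.
\]
With $\bar G=\frac1k\sum_{i\le k}G_i$, we define the \emph{lead} of the scouts as
\[
F=\Big(\frac1k\sum_{i\le k}z_i^p\Big)^{1/p},\qquad z_i=\big(\alpha G_i+(1-\alpha)\bar G\big)_+ .
\]
It satisfies $\bar G\le F\le M\le U$. Where $F>0$, it is a $C^2$ function of the positions, and for $i\le k$ we set
\[
w_i=\frac{z_i^p}{kF^p},\qquad a_i=\frac{z_i^{p-1}}{kF^{p-1}},\qquad\Pi=\sum_{i\le k}a_i,\qquad\pi_i=\frac{\partial F}{\partial G_i}=\alpha a_i+\frac{(1-\alpha)\Pi}k .
\]
The $w_i$ sum to one. We write $\Var_w$ for the variance of a scalar or vector quantity, indexed by $j$, under the weights $w_j$. Finally, let
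\[
J=\frac{\partial F}{\partial\alpha}=\sum_{i\le k}a_i(G_i-\bar G),\qquad Q_\pi=\sum_{i\le k}\pi_i|v^i|^2,\qquad y=\frac1k\sum_{i\le k}Y^i,\qquad\lambda_{\rm sc}=\frac1k\sum_{i\le k}\Lambda^i .
\]

\begin{lemma}\label{l:basic}
Whenever $F>0$ and $\eta\le\delta F$, we have $1-K^{-2}\le\Pi\le1$, $\pi_i\ge\frac1{4k}$, and
\begin{gather}
J=\frac{F-\Pi\bar G}\alpha\ge2(1-\Pi)F\ge0,\qquad\Pi G_*\ge(1-\delta)F+\frac J2,\label{e:J}\\
\sum_{i\le k}\pi_iV_i\le M,\qquad\max_{i\le N}|\xi^i|^2\le2M,\qquad|u|^2+|y|^2+Q_\pi\le CM,\qquad Q\le CU,\label{e:sizes}\\
|\lambda_{\rm sc}u-y|^2\le\frac1k\sum_{i\le k}|v^i|^2\le4Q_\pi .\label{e:uy}
\end{gather}
Furthermore,
\begin{equation}\label{e:AF}
\cA F\ge\dot\alpha J+\sum_{i\le k}\pi_i(\Lambda^i-\bl)G_*-F+\kappa Q_\pi-\frac{L\delta}2|u|^2+\cH,
\end{equation}
where
\[
\cH=\frac{\vs^2(p-1)}2F\sum_{i=1}^N|v^i|^2\Var_w\Big(\frac{\nabla_iz_j}{z_j}\Big)\ge0 .
\]
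\end{lemma}

\begin{proof}
We have $\Pi=k^{-1/p}\sum_iw_i^{1-1/p}\in[k^{-1/p},1]$, which gives the bounds on $\Pi$ and $\pi_i$. Also $\sum_i\pi_i=\Pi$, and by homogeneity $\sum_ia_iz_i=\sum_i\pi_iG_i=F$.

If $a_i>0$, then $z_i-\bar G=\alpha(G_i-\bar G)$ and $G_i-z_i=(1-\alpha)(G_i-\bar G)$. Summing against $a_i$ gives $\alpha J=F-\Pi\bar G$ and $\sum_ia_iG_i=F+(1-\alpha)J$. Since $\bar G\le F$, and $G_*\ge G_i-\eta$ by $(c2)$, we obtain \eqref{e:J}.

In particular $G_*>0$, so $V\le M$ on the segment from $m$ to $f$. This bounds $\xi^i$ and $u$, and gives $|v^i|^2\le4M+4V_i$. Next, $\sum_i\pi_iV_i=\Pi M-F\le M$, whence $\frac1k\sum_{i\le k}V_i\le4M$. The rest of \eqref{e:sizes} follows. Inequality \eqref{e:uy} holds because $\lambda_{\rm sc}u-y=\frac1k\sum_{i\le k}v^i$.

The second derivative of $F$ with respect to $z$, in the direction $\zeta$, equals $(p-1)F\Var_w(\zeta_j/z_j)$. Hence $\cA F=\dot\alpha J+\sum_i\pi_i\cA G_i+\cH$, and \eqref{e:AF} follows from \eqref{e:AG}.
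\end{proof}

Let $r_*=\kappa/(100L)$. The next two statements concern times at which
\begin{equation}\label{e:region}
0<\ell U\le F\le r_*U\qquad\text{and}\qquad\eta\le\delta F .
\end{equation}
At such times $\delta M\le\delta U\le K^{-3}F$. We first show that the scouts gain from forgetting.

\begin{lemma}\label{l:gain}
If \eqref{e:region} holds, $t\in I_0$, and $F\le M/4$, then $\dot\alpha J+\cH\ge3F$.
\end{lemma}

\begin{proof}
Since $\dot\alpha=\frac1{4h}$, we may assume $J\le12hF$. By \eqref{e:J},
\begin{equation}\label{e:tight}
1-\Pi\le6h\qquad\text{and}\qquad(1-6h)F\le\bar G\le F .
\end{equation}

We claim that $\bar w\coloneqq\max_iw_i\le0.9$. By concavity, $\Pi\le k^{-1/p}\bar w^{1-1/p}+(1-\bar w)^{1-1/p}$, and the right-hand side is decreasing for $\bar w\ge\frac12$. If $\bar w>0.9$, then
\[
\Pi\le0.9\,(0.9k)^{-1/p}+0.1\cdot10^{1/p}\le1-\frac{0.4\log k}p+C\Big(\frac{\log k}p\Big)^2\le1-\frac{Kh}4 .
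\]
Here we used $0.9\log(0.9k)-0.1\log10\ge0.4\log k$ for $k\ge2$. This contradicts \eqref{e:tight} and proves the claim.

Call a scout $i$ \emph{typical} if $w_i\ge\frac1{2k}$. The typical scouts have total weight at least $\frac12$. Fix one of them. Then $z_i/F=(kw_i)^{1/p}=1+O(K^{-2})$. By \eqref{e:tight},
\[
G_i=z_i+\frac{1-\alpha}\alpha(z_i-\bar G)\in[F/2,\,2F].
\]
Thus $V_i\ge M/2$ and $|\nabla V(X^i)|^2\ge M$. By convexity, $F/2\le G_i\le\sqrt{2LM}\,|Y^i|$. By $(\Lambda2)$, $\Lambda^i|u|\le C\delta\sqrt M\le CK^{-3}F/\sqrt M$. Since $v^i=\Lambda^iu-Y^i$, we conclude that
\begin{equation}\label{e:nondeg}
|v^i|\,|\nabla V(X^i)|\ge cF .
\end{equation}

For every $j$ with $z_j>0$ we have
\[
\nabla_iz_j=b_i-\alpha\one_{j=i}\nabla V(X^i),\qquad b_i=\frac1N\nabla V(m)-\frac{1-\alpha}k\nabla V(X^i).
\]
Here $|b_i|\le\frac Ck|\nabla V(X^i)|\le C\sqrt{w_i}\,|\nabla V(X^i)|$. Moreover,
\[
\Var_w(F/z_j)=\frac1k\sum_{j\le k}(z_j/F)^{p-2}-\Pi^2\le1-\Pi^2\le2K^{-2}.
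\]
The triangle inequality for standard deviations and the bound $w_i\le0.9$ now give
\[
\Var_w\Big(\frac{\nabla_iz_j}{z_j}\Big)^{1/2}\ge\Big(\frac{\alpha\sqrt{w_i(1-w_i)}}{z_i}-\frac{C\sqrt{w_i}}{KF}\Big)|\nabla V(X^i)|\ge\frac{c\sqrt{w_i}}F|\nabla V(X^i)| .
\]
We sum over the typical scouts and use \eqref{e:nondeg}. This gives $\cH\ge c\vs^2pF=cKF\ge3F$.
\end{proof}

\subsection{A drift inequality}
We now average over one period, and show that a corrected version of the ratio $F/U$ tends to increase.

\begin{proposition}\label{p:drift}
There is a function $r$ of time and positions, to which It\^o's formula applies on $\{F>0\}$, such that under \eqref{e:region}
\[
0.9\,\frac FU\le r\le1.1\,\frac FU,\qquad\cA r\ge chr+c\vs^{-2}\Gamma(r),\qquad\Gamma(r)\le C\vs^2 .
\]
\end{proposition}

\begin{proof}
\noindent{\bf Step 1: a corrector for the term $|u|^2$.} Let $P=16L\delta\alpha|y|^2$ and $\hat F=F-P$. By \eqref{e:sizes}, $0\le P\le CK^{-3}F$. Using \eqref{e:sizes}, \eqref{e:uy}, and $1/N\le\delta$, we find
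\[
\cA|y|^2=2y\cdot\big((\lambda_{\rm sc}u-y)-\bl u\big)+\vs^2d\sum_{i=1}^N\Big(\frac{\one_{i\le k}}k-\frac1N\Big)^2|v^i|^2\le\frac14|y|^2+CQ_\pi+C\delta U .
\]
Therefore
\begin{equation}\label{e:AP}
\cA P\le16L\delta\big(\dot\alpha+\tfrac18\big)|y|^2+C\delta\big(Q_\pi+K^{-3}F\big).
\end{equation}

Let $t\in I_1$. By $(\Lambda1)$, $(\Lambda3)$, and \eqref{e:J},
\[
\dot\alpha J+\sum_{i\le k}\pi_i(\Lambda^i-\bl)G_*\ge-\frac J3+(1-2\delta)\Big((1-\delta)F+\frac J2\Big)\ge(1-3\delta)F .
\]
By \eqref{e:uy}, $\frac{L\delta}2|u|^2\le2L\delta|y|^2+C\delta Q_\pi$. The first term in \eqref{e:AP} is at most $-2L\delta|y|^2$. Thus \eqref{e:AF} gives
\begin{equation}\label{e:informed}
\cA\hat F\ge-4\delta F+\tfrac\kappa2Q_\pi\qquad\text{on }I_1 .
\end{equation}

Let $t\notin I_1$. The quantities $\bl G_*$, $\delta|u|^2$, and $\delta|y|^2$ are at most $C\delta M\le CK^{-3}F$. The term $16L\delta\dot\alpha|y|^2$ vanishes during transitions. On $I_0$ it equals $\frac{4L}K|y|^2$, which is at most $\frac CK(Q_\pi+\delta^2M)$ by \eqref{e:uy} and $(\Lambda2)$. Hence
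\begin{equation}\label{e:uninformed}
\cA\hat F\ge\dot\alpha J+\cH-(1+CK^{-3})F+\tfrac\kappa2Q_\pi\qquad\text{outside }I_1 .
\end{equation}

\noindent{\bf Step 2: relative drifts.} Set
\[
\cD=\frac{Q_\pi}{\hat F}+\frac QU,\qquad\Xi=\frac{\cA\hat F}{\hat F}-\frac{\cA U}U-\frac\kappa2\cD .
\]
Since $G_*>0$, \eqref{e:AU} gives $-\cA U/U\ge1-M/U+\kappa Q/U$. It follows from \eqref{e:informed} and \eqref{e:uninformed} that $\Xi\ge-5\delta$ on $I_1$ and $\Xi\ge-2$ during transitions.

On $I_0$ there are two cases. If $F\le M/4$, then $\Xi\ge1$ by Lemma~\ref{l:gain}. If $F>M/4$, then $M\le4r_*U$. Since $\frac1N\sum_i|X^i|^2\ge2U/L$ and $|\xi^i|^2\le2M$,
\[
\sqrt Q\ge\sqrt{2U/L}-\sqrt{2M}\ge\sqrt{U/L}.
\]
In this case \eqref{e:uninformed} yields $\Xi\ge-CK^{-3}-4r_*+\frac\kappa{2L}\ge\frac\kappa{4L}$.

In summary, $\Xi\ge g(t)$, where $g$ is the $1$-periodic function equal to $\frac\kappa{4L}$ on $I_0$, to $-5\delta$ on $I_1$, and to $-2$ elsewhere. As $\delta=h/K$, its mean satisfies $\bar g\ge\frac{\kappa h}{4L}-9\delta\ge ch$.

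\noindent{\bf Step 3: conclusion.} Let $\psi(t)=\int_0^t(\bar g-g)$, so that $|\psi|\le Ch$. Define $r=e^\psi\hat F/U$. The first assertion is then clear.

With $\pi_i=0$ for $i>k$, we have $\nabla_iF=\frac\Pi N\nabla V(m)-\pi_i\nabla V(X^i)$. Since $\pi_iV_i\le M$, this gives $|\nabla_iF|^2\le CM(\pi_i+N^{-2})$. The same bound holds for $|\nabla_iP|^2$. Using $1/N\le\delta\le F/U$ and \eqref{e:AU}, we obtain
\begin{equation}\label{e:brackets}
\frac{\Gamma(\hat F)}{\hat F^2}\le C\vs^2\frac UF\,\cD,\qquad\frac{\Gamma(U)}{U^2}\le C\vs^2\cD .
\end{equation}
By \eqref{e:region}, $\vs^2U/F\le2$. So $|\Gamma(\hat F,U)|/(\hat FU)\le C\vs\cD\le\frac\kappa4\cD$ by the Cauchy--Schwarz inequality. Hence
\[
\frac{\cA r}r=\bar g-g+\frac{\cA\hat F}{\hat F}-\frac{\cA U}U-\frac{\Gamma(\hat F,U)}{\hat FU}+\frac{\Gamma(U)}{U^2}\ge\bar g+\frac\kappa4\cD .
\]
Finally, \eqref{e:brackets} gives $\Gamma(r)\le C\vs^2r\cD$, and \eqref{e:sizes} gives $r\cD\le C$. The remaining two assertions follow.
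\end{proof}

\subsection{Convergence to the minimizer}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\phi=F/U$ and $\beta'=r_*\beta$. By \eqref{e:lead}, $\phi_0\ge\beta\ge\beta'$. Define
\[
\tau=\inf\{t:U_t\le\eps/4\},\qquad\sigma=\tau\wedge T\wedge\inf\{t:\phi_t\le\beta'/2\}.
\]
On $[0,\sigma]$ we have $\phi\ge r_*K\ell/2\ge\ell$ and $F\ge\beta'\eps/8$. Since $T\ge N/k\ge\frac1{2\delta}$, the assumption on $\eta$ gives $\eta\le\delta F$ there. So \eqref{e:region} holds at every $t\le\sigma$ with $\phi_t\le r_*$.

\noindent{\bf Step 1: the lead grows and persists.} Let $Z$ be the integral of $\one_{\{t<\sigma,\ \phi_t\le r_*\}}$ against the martingale part of $r$. Let $\cN=Z+c\vs^{-2}[Z]$, with $c$ from Proposition~\ref{p:drift}. On every interval $[t',t]\subset[0,\sigma]$ on which $\phi\le r_*$, we have
\begin{equation}\label{e:increment}
r_t\ge r_{t'}+ch\int_{t'}^tr+\cN_t-\cN_{t'} .
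\end{equation}

By \eqref{e:exp}, $\inf_t\cN_t\ge-\beta'/10$ outside an event of probability $e^{-c\beta/\vs^2}$. For each integer $j\in[0,T]$, \eqref{e:exp} and the bound $\Gamma(r)\le C\vs^2$ show that
\[
\sup_{t\in[j,j+1]}|Z_t-Z_j|\le\frac{r_*}{40}\qquad\text{and}\qquad\inf_{t\ge j}(\cN_t-\cN_j)\ge-\frac{r_*}{20}
\]
outside an event of probability $Ce^{-c/\vs^2}$. We discard all these events. Splitting $[t',t]$ at $\lceil t'\rceil$, we get $\cN_t-\cN_{t'}\ge-r_*/10$ whenever $t'\le t\le T$.

Let $\sigma_1$ be the first time at which $\phi\ge r_*$. If $\sigma_1>0$, then \eqref{e:increment} and Gr\"onwall's lemma give $r_t\ge0.8\beta'e^{cht}$ on $[0,\sigma_1\wedge\sigma]$. On this interval we thus have $\phi>\beta'/2$. Since $r\le1.1r_*$ there, we also get
\[
\sigma_1\wedge\sigma<t_1\coloneqq\frac Ch\log\frac2\beta .
\]
Now let $t\in[\sigma_1,\sigma]$ with $\phi_t<r_*$. Apply \eqref{e:increment} from the last time $t'<t$ at which $\phi=r_*$. This gives $r_t\ge0.8r_*$, so $\phi_t>r_*/2\ge\beta'/2$. We conclude that $\sigma=\tau\wedge T$, and that $\phi\ge r_*/2$ on $[t_1,\sigma]$.

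\noindent{\bf Step 2: the crowd follows.} By \eqref{e:AU}, for every constant $b\ge0$ with $U+b>0$,
\begin{equation}\label{e:logU}
\cA\log(U+b)\le\frac{M-U-\bl G_*}{U+b}-c\vs^{-2}\,\Gamma\big(\log(U+b)\big).
\end{equation}
On $[0,\sigma]$ we have $G_*\ge F/2$ by \eqref{e:J}. Take $b=0$ and apply \eqref{e:exp}. Outside a further event of probability $e^{-c/\vs^2}$,
\[
\log U_t\le\log U_0+1-\frac{r_*}4\int_{t_1}^t\bl\qquad\text{for }t\in[t_1,\sigma].
\]
By $(\Lambda3)$, each full period adds at least $\frac k{2N}$ to the integral. Also $1/h\le1/\delta\le2N/k$. Hence $\tau\le T_\eps$, provided the constant in $T_\eps$ is large enough.

\noindent{\bf Step 3: the energy stays small.} By $(c2)$ we always have $G_*\ge M-U-\eta$, so $M-U-\bl G_*\le\eta$. Apply \eqref{e:logU} with $b=\eps/4$ and \eqref{e:exp}, starting at time $\tau$. We may assume $4\eta T/\eps\le\frac14$. Outside an event of probability $e^{-c/\vs^2}$, the process $\log(U+\eps/4)$ then exceeds its value at $\tau$ by at most $\frac12$ on $[\tau,T]$. Thus $U\le\frac\eps2e^{1/2}<\eps$ on this interval.
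\end{proof}

\section{Application to Consensus-Based Optimization}\label{s:application}

We first check that the abstract conditions are met by the consensus point \eqref{e:gibbs} and by rates of the form \eqref{e:rates}.

\begin{proposition}\label{p:gibbs}
Let $V$ be convex and $|\cE-V|\le\eta_0$ on $\R^d$. Then \eqref{e:gibbs} satisfies $(c1)$, and it satisfies $(c2)$ with $\eta=2\eta_0+n^{-1}\log N$.
\end{proposition}

\begin{proof}
Condition $(c1)$ is clear. The weights $g_i$ in \eqref{e:gibbs} satisfy $n(\cE(X^i)-\min_j\cE(X^j))\le-\log g_i$, and $-\sum_ig_i\log g_i\le\log N$. Combine this with $V(f)\le\sum_ig_iV(X^i)$.
\end{proof}

Theorem~\ref{t:main} therefore allows $\cE$ to be nonsmooth and to have any number of sufficiently shallow local minima. From now on $K$ is the constant of that theorem.

\begin{proposition}\label{p:operator}
Let $K\ell\le1$ and $N\ge2k/\delta$. There are initial rates and an operator $\cT$ satisfying $(T1)$--$(T3)$ such that the solution of \eqref{e:rates} fulfils $(\Lambda1)$--$(\Lambda3)$, as well as \eqref{e:omega} with $\omega=1-\delta/2$. The value $\cT_\Psi(x,\lambda)$ depends only on $\lambda$ and on the second marginal of $\Psi$.
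\end{proposition}

\begin{proof}
Choose a smooth $\Theta\colon[-1,1]\to[\frac{2\delta}3,1-\frac\delta2]$ with $\Theta'<0$, $\Theta(\cos\pi h)=\frac{3\delta}4$, and $\Theta(\cos\pi(h+2\delta))=1-\delta$. With $\vartheta=2\pi(t-h/2)$, define
\[
\Lambda^1_t=\Theta(\cos\vartheta),\qquad\Lambda^i_t=\Lambda^1_t+\frac\delta{12}(2+\sin\vartheta)\quad(2\le i\le k),\qquad\Lambda^i_t=\frac\delta2\quad(i>k).
\]
These rates satisfy $(\Lambda1)$--$(\Lambda3)$ and \eqref{e:omega}. It remains to realize them as a solution of \eqref{e:rates}.

Let $\nu_t$ be their empirical measure. The order $0<\Lambda^N_t<\Lambda^1_t<\Lambda^2_t<1$ never changes, so $W_1(\nu_t,\nu_{t'})=\frac1N\sum_i|\Lambda^i_t-\Lambda^i_{t'}|$. The map $t\mapsto(\Lambda^1_t,\Lambda^2_t)$ is a smooth embedding of the circle $\R/\mathbb Z$. Hence $t\mapsto\nu_t$ is bi-Lipschitz on the circle.

In $\cP([0,1])\times[0,1]$, prescribe the value $\dot\Lambda^i_t$ at $(\nu_t,\Lambda^i_t)$ for $i=1,2,N$, the value $1$ on $\{\lambda=0\}$, and the value $-1$ on $\{\lambda=1\}$. This function is Lipschitz on each of five disjoint compact sets, hence on their union. A real-valued Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space \cite{McShane}. Let $\cT$ be such an extension, composed with the map sending $\Psi$ to its second marginal.

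Conditions $(T1)$ and $(T3)$ hold by construction. If $L_\cT$ is the Lipschitz constant, then $-L_\cT\lambda\le\cT\le L_\cT(1-\lambda)$, which gives $(T2)$. The rates above solve \eqref{e:rates}, and this Lipschitz equation has only one solution.
\end{proof}

The bounds of Theorems~\ref{t:collapse} and~\ref{t:main} can now be compared on the same data. In the last two results $f$ is given by \eqref{e:gibbs}, and constants depend only on $s$ and $L$.

\begin{corollary}\label{c:sharp}
Let $\cE=V$ satisfy $(V)$. Let $x_0,x_1$ be linearly independent points with $V(x_1)\le V(x_0)/2$, and let $\rho>0$ be the distance from the origin to the line through them.
\begin{itemize}
\item[$(a)$] Suppose that $N\le b\vs^{-2}e^{b(1-\omega)/\vs^2}$ with $0<b\le c_0$, and that all agents start in $\{x_0,x_1\}$. For all $n$ and all rates obeying \eqref{e:omega}, the probability that some agent ever comes within $\rho/2$ of the minimizer is at most $Cb\,|x_0-x_1|^2/\rho^2$.
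\item[$(b)$] Suppose that $\vs^2+1-\omega\le c$. There are $N\le C\vs^{-2}e^{C(1-\omega)/\vs^2}$, initial positions in $\{x_0,x_1\}$, initial rates, and an operator satisfying $(T1)$--$(T3)$, for which \eqref{e:omega} holds and the following is true. For every $\eps\in(0,\frac12)$ and all large $n$,
\[
\PP(U_T\le\eps U_0)\ge1-C\log(1/\eps)\,e^{-c/\vs^2}\qquad\text{at }T=C\vs^{-2}\log(1/\eps).
\]
\end{itemize}
\end{corollary}

\begin{proof}
$(a)$ The assumption on $N$ means that $\vs^2H\le b$. Let $\rho e$ be the point of the line closest to the origin. Then $m_0\cdot e=\rho$ and $Y^i_0\cdot e=0$. Apply \eqref{e:direction} and Markov's inequality.

$(b)$ Take $k=\lceil2e^{2K^3(1-\omega)/\vs^2}\rceil$ and $N=\lceil2k/\delta\rceil$. Then $1-\delta/2\le\omega$ and $N/k\le C\vs^{-2}$, and $K\ell\le\frac14$ if $c$ is small. Place the scouts at $x_1$ and the other agents at $x_0$. Then $U_0\le V(x_0)$ and $V(m_0)\ge(1-C\delta)V(x_0)$, so \eqref{e:lead} holds with $\beta=\frac14$. Now combine Propositions~\ref{p:gibbs} and~\ref{p:operator} with Theorem~\ref{t:main}.
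\end{proof}

We end with the high-dimensional statement, in which no initial lead is assumed.

\begin{theorem}\label{t:dimension}
Fix $s\in(0,1)$ and $L\ge1$. For each $d$, let $\vs^2=s/(Ld)$ and let $\cE=V$ satisfy $(V)$. Let the $X^i_0$ be independent Gaussian vectors with identity covariance and mean $x_0$, where $|x_0|=\sqrt d$. The following hold as $d\to\infty$.
\begin{itemize}
\item[$(a)$] Suppose either that all agents have the same rate and $\log N=o(d)$, or that the rates are arbitrary and $N=o(d)$. Then, for any choice of $n$,
\[
\inf_{t\ge0}\min_i|X^i_t|\ge(1-o(1))\sqrt d\qquad\text{with probability tending to one.}
\]
\item[$(b)$] There are $N=O(d)$, $T=O(d\log d)$, and adapted rates such that, for $n\ge d^3$,
\[
\frac1N\sum_{i=1}^N\cE(X^i_T)\to0\qquad\text{in probability.}
\]
\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ In both cases $\vs^2H\to0$ and $\log N=o(d)$. Take $e=x_0/\sqrt d$. Gaussian tail bounds give $\E\max_i|Y^i_0\cdot e|^2\le C\log N$ and $\E R_0^2\le C(d+\log N)$. So the right-hand side of \eqref{e:direction} has expectation $o(d)$. Since $\E|m_0\cdot e-\sqrt d|^2=1/N$, the claim follows from Markov's inequality.

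$(b)$ Take $k=2$ and $N=\lceil4/\delta\rceil$, so that $d\le N\le Cd$. Put $b=\vs^2d$ and $T_0=(\log d)/(2-b)$. All rates are kept equal to $0$ until time $T_0$. Then the two agents of lowest energy become the scouts, and the rates of Proposition~\ref{p:operator} are started. We have to verify \eqref{e:lead} at time $T_0$.

On $[0,T_0]$ let $Z^i_t=d^{-1/2}e^{(1-b/2)t}Y^i_t$, so that $Z^i_{T_0}=Y^i_{T_0}$. Then
\[
\de Z^i=-\frac b2Z^i\,\de t+\vs\sum_{l=1}^N\Big(\one_{l=i}-\frac1N\Big)|Z^l|\,\de B^l .
\]
With $A_{ij}=|Z^i|^2+|Z^j|^2+\frac1N\sum_l|Z^l|^2$, It\^o's formula gives
\[
\big|\cA(Z^i\cdot Z^j)+b\,\one_{i\ne j}\,Z^i\cdot Z^j\big|\le\frac CdA_{ij},\qquad\Gamma(Z^i\cdot Z^j)\le\frac CdA_{ij}^2 .
\]
By exchangeability, $\frac{\de}{\de t}\E|Z^1|^4\le\frac Cd\E|Z^1|^4$. Hence $\E|Z^1|^4\le C$ on $[0,T_0]$. Since $Z^i_0\cdot Z^j_0\to\one_{i=j}$ in probability and $T_0/d\to0$, we deduce that
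\begin{equation}\label{e:gram}
Y^i_{T_0}\cdot Y^j_{T_0}\to\one_{i=j}\qquad\text{in probability, for fixed $i$ and $j$.}
\end{equation}
We also obtain
\begin{equation}\label{e:mean}
\E|m_{T_0}-x_0|^2=\frac dN+\frac bN\int_0^{T_0}\E|Y^1_t|^2\,\de t\le C .
\end{equation}

Let $e=-\nabla V(x_0)/|\nabla V(x_0)|$. The law of $(Y^i_{T_0})_i$ is invariant under simultaneous rotations. So $(Y^i_{T_0}\cdot e)_i$ has the law of $(Y^i_{T_0}\cdot g/|g|)_i$, where $g$ is an independent standard Gaussian vector. By \eqref{e:gram}, any fixed number of the variables $\sqrt d\,Y^i_{T_0}\cdot e$ converge in law to independent standard normal variables. At time $T_0$,
\[
G_i\ge|\nabla V(x_0)|\,Y^i\cdot e-L|m-x_0||Y^i|-\frac L2|Y^i|^2,\qquad|\nabla V(x_0)|\ge\sqrt d .
\]
Together with \eqref{e:gram} and \eqref{e:mean}, this shows that the second largest of the $G_i$ tends to $+\infty$ in probability. Moreover, $U_{T_0}\le\frac L2(|m|^2+\frac1N\sum_i|Y^i|^2)\le Ld$ with probability tending to one.

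Hence there is a deterministic sequence $\beta_d\le1$, with $d\beta_d\to\infty$, such that \eqref{e:lead} holds at time $T_0$ with probability tending to one. We apply Theorem~\ref{t:main} conditionally on the past up to $T_0$, with $\eps=d^{-1/2}$ and time horizon $Cd\log d$. For large $d$ we have $\beta_d\ge K\ell$, and $\eta=n^{-1}\log N$ is as small as the theorem requires. The probability of failure is at most $Ce^{-cd\beta_d}+Cd\log d\,e^{-cd}$, which tends to zero.
\end{proof}

\end{document}
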